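# From Cold Start to Optimal Search: The Learning Curve of Comparison-Based Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In greedy content search, a user is shown one object at a time and keeps whichever is closer to her target, the new object or her current favorite. Karbasi, Ioannidis and Massoulié showed that a database knowing neither the metric nor the demand can learn to search efficiently, in the limit, from these interactions alone. We determine how fast this can happen when the doubling constant is bounded.

For $n$ equally popular objects, the optimal worst-case cost of the $\tau$-th search is $\Theta(\log n)+e^{\Theta(n/\tau)}$, capped at $\Theta(n)$. Learning costs $\Theta(n^2/\log n)$ comparisons in total. It is complete after $\Theta(n/\log\log n)$ searches, when almost all objects have never been requested. Under heterogeneous demand with entropy $H$ and max-entropy $H_{\max}$, reaching cost $O(1+H)$ takes $\Theta(2^{H_{\max}}/\log H_{\max})$ searches in the worst case. The matching lower bounds use a user who keeps her favorite on a tie. In metrics without ties, they hold with the square root of the exponent.

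## I. Introduction

This paper is about the first days in the life of a comparison-based search engine. Picture a new archive of photographs that come with no usable features. A visitor has one photograph in mind. The archive shows her candidates, and she retains the best one seen so far until the right one appears. The first visitor must look through half of the archive on average. Her answers, however, say something about which photographs resemble each other, and later visitors can benefit.

Karbasi, Ioannidis and Massoulié [1] proved that the archive can eventually become efficient in this way, with no separate training phase. Their theorem concerns the limit of infinitely many visitors. We ask for the *learning curve*: how small can the cost of the $\tau$-th search be?

One might guess $n/\tau$, the number of objects per past target. The answer is exponential in this quantity. A greedy search learns where an object lies mainly when the user accepts it, and each acceptance raises the bar for the next. Only about $k$ objects are accepted among the $2^k$ closest to the target. Placing all $n$ objects in neighborhoods of size $2^k$ should therefore take about $n/k$ searches. We prove that it does:

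- We give a learning algorithm with a guarantee for every individual search, under heterogeneous demand. Its final cost is $O(1+H)$, compared with $O(HH_{\max})$ in [1].
- We prove a lower bound for all learning algorithms that matches this curve up to the constant in the exponent.
- We deduce the optimal duration of learning and, under uniform demand, its optimal total cost.
- We show that the total cost remains nearly quadratic in metrics that have no ties.

We know of no earlier finite-time guarantee in this model.

Section II reviews related work, and Sections III and IV set up the problem. Section V states the results and Section VI describes the algorithm. Proofs are in Section VII. Section VIII treats metrics without ties, and Section IX concludes.

## II. Related Work

The closest work is [1], whose model we use. Theorem 5 there bounds the limiting search cost by $6c^3HH_{\max}/(1-\epsilon)$, where $c$ is the doubling constant and $\epsilon$ an exploration rate. Its proof waits until every pair of objects has been compared for every target, and gives no rate. When the demand and the orderings by distance are known beforehand, rank nets achieve cost $O(c^6(1+H))$ [2]; see [3] for weaker oracles. For bounded $c$, we reach the same order without this knowledge.

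A second line of work builds a search structure in a preprocessing phase [4]–[7]. Under growth or disorder assumptions, $n\,\mathrm{polylog}\,n$ comparisons suffice [5]–[7]. These algorithms choose all three objects of each comparison. In our setting the target is random and hidden, and one of the two compared objects must be the previous winner. Chumbalov, Maystre and Grossglauser [8] also learn from past searches, with unrestricted pairs and a noisy Euclidean model. They evaluate the learning experimentally.

Several of our tools are borrowed. Descending through random samples is due to Karger and Ruhl [9]. Approximate triangle inequalities for ranks come from [4], inferring ranks from sampling densities from [6], and nets defined by rank from [2], [5]. We also use the independence of records in a random order [10] and the switching method [11]. Our hard instance is built on the tree of [1, Theorem 4].

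## III. Definitions and Notation

### A. Objects and Comparison Oracle

Let $\mathcal N$ be a set of $n$ objects with a metric $d$, and let $B_x(\delta)$ be the closed ball of radius $\delta$ around $x$. Given two objects, the oracle returns the one closer to a hidden target $t$. Unless we say otherwise, ties are resolved arbitrarily, possibly depending on the past.

### B. Demand, Entropy and Doubling Constant

Targets follow a distribution $\mu$ with support $\mathcal N$. With logarithms in base two,
$$H=\sum_x\mu(x)\log\frac1{\mu(x)},\qquad H_{\max}=\max_x\log\frac1{\mu(x)}.$$
The doubling constant $c(\mu)$ is the least $c$ such that $\mu(B_x(2\delta))\le c\,\mu(B_x(\delta))$ for all $x$ and $\delta$.

### C. Ranks

Given $c\ge\max\{2,c(\mu)\}$ and $M\ge2^{H_{\max}}$, put $K=c^2$ and define the *weight* $w=M\mu$. Every object has weight at least one. We use a symmetric form of the rank of [1]. Set $\rho(x,x)=0$ and, for $x\ne y$,
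$$\rho(x,y)=\max\{w(B_x(d(x,y))),\ w(B_y(d(x,y)))\}.$$
Finally, let $V_x(s)=\{y:\rho(x,y)\le s\}$. Note that $V_x(M)=\mathcal N$.

## IV. Problem Statement

At each timeslot $\tau=1,2,\ldots$ a target is drawn independently from $\mu$, and a *learner* conducts a greedy content search for it. The learner presents a source of its choice, which becomes the *current object*. It then proposes objects one at a time. Each proposal is compared with the current object, and replaces it if the oracle prefers it. In that case the proposal is *accepted*. The search ends when the target is presented, and the target is then current.

The learner initially knows the names of the objects, but not $d$ or $\mu$. It may randomize and remember everything. The cost of a search is the number of objects presented, including the source. We write $\bar C(\tau)$ for the expected cost at timeslot $\tau$.

> **Learning While Searching.** Find a learner that makes $\bar C(\tau)$ as small as possible for all $\tau$ at once.

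## V. Main Results

Our first result, proved in Section VII-A, is the upper bound.

**Theorem 1.** *For every $c\ge2$ there are a constant $C$ and a learner with the following property. Given a number $M\ge16$, on every instance with $c(\mu)\le c$ and $2^{H_{\max}}\le M$, it achieves for all $\tau$*
$$\bar C(\tau)\le\min\left\{n,\ C(1+H)+e^{CM/\tau}\right\}.$$
*Moreover, $\bar C(\tau)\le C(1+H)$ for all $\tau\ge CM/\ln\ln M$.*

Thus the max-entropy affects how long learning takes, but not the final cost. Unlike the algorithm of [1], this learner is told the two numbers $c$ and $M$. Under uniform demand one takes $M=n$.

The next theorem, proved in Section VII-B, shows that the exponential term is necessary.

**Theorem 2.** *For all integers $D\ge2$, $L\ge1$ and $g\ge0$, there is an instance with*
$$c(\mu)=D,\qquad M:=2^{H_{\max}}=2^gD^L,\qquad H=2^{-g}L\log D+2-2^{1-g},$$
*and a random assignment of names to its objects, such that the following holds. If ties favor the current object, every learner satisfies, for all $\tau$,*
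$$\bar C(\tau)\ge\frac{2^{-g}}{80}\min\left\{D^L,\ D^{M/(200\tau)-2}\right\}.$$
*For $g=0$, the demand is uniform on $n=D^L$ objects.*

This holds even for a learner that knows the instance up to names and spends arbitrarily many comparisons on earlier searches. Combining the two theorems gives the following.

**Corollary 3.** *Fix $c\ge2$, and consider the worst case over instances with $c(\mu)\le c$ and over tie rules.*

*(a) Under uniform demand, with $n$ a power of two, the optimal cost at timeslot $\tau$ lies between*
$$C^{-1}\left(\log n+\min\{n,e^{n/(C\tau)}\}\right)\quad\text{and}\quad C\left(\log n+\min\{n,e^{Cn/\tau}\}\right)$$
*for a constant $C$. For $T\ge n/\log n$, the optimal total cost of the first $T$ searches is $\Theta(n^2/\log n+T\log n)$.*

*(b) Given $H_{\max}$, cost $O(1+H)$ is reached after $O(2^{H_{\max}}/\log H_{\max})$ searches. Conversely, for any fixed $p$, reaching even cost $H_{\max}^p$ can require $\Omega(2^{H_{\max}}/\log H_{\max})$ searches. This holds for every order of magnitude of $H$ between $1$ and $H_{\max}$.*

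## VI. Learning Algorithm

We round $M$ up to a power of two and assume it is large in terms of $c$. Otherwise $n\le M$ is bounded, and exhaustive search proves Theorem 1. The constants $\theta,A,C_0,Q$ below, and all implicit constants, depend only on $c$. We have not tried to optimize them or the exponents.

An object already presented in a search is skipped if it comes up again. Hence every search costs at most $n$.

### A. Data Structures

A *scale* is a power of two not exceeding $M$. The learner stores the targets of certain predetermined timeslots in a sequence of *landmarks*. Let $S_s$ consist of the first $\lceil Ms^{-0.9}\rceil$ landmarks, so that $S_s\subseteq S_{s/2}$. Repeated occurrences of an object count as different landmarks.

An object $x$ is *regular at scale $s$* if, for every $a\ge s^{0.95}$, the number of landmarks of $S_s$ in $V_x(a)$ is within a factor two of $s^{-0.9}w(V_x(a))$.

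A *map of resolution $R$* consists of a relation $\sim_s$ on $S_s$ for every scale $s\ge\sqrt R$, and a partial function $f_R:\mathcal N\to S_R$. We say that $x$ is *filed* under $f_R(x)$. The map is *correct at $x$* if the following hold.

- **(M1)** The object $x$ is regular at every scale $s\ge\sqrt R$.
- **(M2)** For every such $s$, every occurrence $u$ of $x$ in $S_s$, and every $v\in S_s$,
$$\rho(u,v)\le K^3s\ \Longrightarrow\ u\sim_sv\ \Longrightarrow\ \rho(u,v)\le As.$$
- **(M3)** The object $x$ is filed, and $\rho(x,f_R(x))\le K^2R$.

The map is *correct* if it is correct at every object.

### B. Greedy Content Search

Let $\gamma_s=\min\{s^{0.01},\ln^2M\}$. A *descent to scale $\sigma$* starts from a uniformly random landmark of $S_M$. It then performs the following step for $s=M,M/2,\ldots,2\sigma$.

> **Step $s$.** Let $u$ be the current landmark. Form $W_s$ by selecting each landmark of $S_s$ independently with probability $\gamma_ss^{-0.1}$. Propose every $v\in W_s$ with $u\sim_sv$.

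Suppose the latest completed map has resolution $R$. A search first descends to scale $R$, reaching a landmark $u$, and computes the *candidate set*
$$X=\{x:u\sim_Rf_R(x)\}.$$
It then makes the proposals prescribed below, omitting any that lie outside $X$. If the target has not appeared, it presents the rest of $X$, and finally the rest of $\mathcal N$.

Before the first map is completed, we put $R=M$ and $X=\mathcal N$, and omit the initial descent.

### C. Learning Stages

A *stage* passes from resolution $R$ to a finer resolution $r$. Normally $r$ is the least scale that is at least $\sqrt R$. If that scale is below $\ln^{200}M$, then $r$ is instead the least scale that is at least $\ln M$, and the stage is the last. In every stage,
$$R\ge\ln^{200}M,\qquad r\ge\ln M,\qquad R\le r^{400},\qquad \ln r\le0.6\ln R.\tag{1}$$
A scale $s\ge\sqrt r$ is *new* if $\sim_s$ has not yet been defined. The stage has three parts.

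1. **Sampling.** Append successive targets to the landmark sequence until $S_s$ is available for all new scales.

2. **Linking.** Treat each new scale $s$ as follows. If $s>M/K^7$, relate all pairs. Otherwise run $\lceil M/\sqrt s\rceil$ searches. In each, draw independent sets $W,W'\subseteq S_s$, selecting each landmark independently with probability $s^{-0.1}$. Propose $W$ and then $W'$.

   A pair $(u,v)\in W\times W'$ *scores* if $u$ and $v$ are different objects, $u$ is current after $W$, and $v$ is current after $W'$. Write $u\to v$ if the pair scores at least $\theta s^{0.3}$ times. Set $u\sim_sv$ if $u$ and $v$ are the same object, or if $u\to z$ and $v\to z$ for some $z$.

3. **Filing.** File each object occurring in $S_r$ under itself. Then run $\lceil C_0M/\ln r\rceil$ searches. In each, descend all the way to scale $r$, reaching a landmark $u$. Propose the unfiled objects in a fresh uniformly random order, and set $f_r(x)=u$ for every $x$ that is accepted.

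### D. Steady State

Let $R$ and $r$ be the last two resolutions. For each scale $s\ge2r$ and each $u\in S_s$, build a list $\Gamma_s(u)$ as follows. Scan the landmarks $v$ with $u\sim_sv$, and keep $v$ unless $v'\sim_{s/Q}v$ for some $v'$ already kept.

All later searches descend to scale $r$, proposing $\Gamma_s(u)$ at step $s$ in place of a random set. They compute $X$ on reaching scale $R$, as before. At the final landmark $u$ they present
$$X'=\{x\in X:u\sim_rf_r(x)\},$$
then the rest of $X$, and then the rest of $\mathcal N$.

## VII. Analysis

### A. Proof of Theorem 1

We begin with the geometry of $\rho$.

**Lemma 4.**

*(a) If $d(t,y)\le d(t,x)$, then $\rho(t,y)\le K\rho(t,x)$.*

*(b) $\rho(x,z)\le K\max\{\rho(x,y),\rho(y,z)\}$.*

*(c) For $0<s\le M$, $w(V_x(s))\ge s/K$.*

*(d) Either $V_x(s)=\{x\}$ or $w(V_x(s))\le s$. In particular, $|V_x(s)|\le s$ for $s\ge1$.*

*Proof.* For $\delta=d(x,y)$ we have $B_y(\delta)\subseteq B_x(2\delta)$, so
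$$\rho(x,y)\le c\,w(B_x(d(x,y))).\tag{2}$$
This gives (a). In (b) we may assume the three objects are distinct. With $\delta=\max\{d(y,x),d(y,z)\}$, both balls defining $\rho(x,z)$ lie in $B_y(4\delta)$, whose weight is at most $Kw(B_y(\delta))$.

For (c), take the least $\delta$ with $w(B_x(\delta))\ge s/K$. If $\delta=0$ we are done. Otherwise $w(B_x(\delta))\le c\,w(B_x(\delta/2))<s/c$, and (2) gives $B_x(\delta)\subseteq V_x(s)$. For (d), let $y$ be a member of $V_x(s)$ farthest from $x$. If $y\neq x$, then $w(V_x(s))\le w(B_x(d(x,y)))\le s$. ∎

Fix a stage from $R$ to $r$. Throughout Lemmas 5–7 we work on the event that the old map is correct, which is vacuous in the first stage. Failure probabilities refer to intersections with this event.

Call a probability *negligible* if it is $e^{-\Omega(\gamma_r)}$. Since $\gamma_r/\ln r\to\infty$, a sum of $r^{O(1)}$ negligible terms is negligible. So is a sum of $M^{O(1)}$ terms of size $e^{-\Omega(\ln^2M)}$. By (1), both $R$ and $\log M$ are $r^{O(1)}$, and $\gamma_R=\ln^2M$.

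Suppose a search reaches scale $R$ at a landmark $u$ with $\rho(t,u)\le R$. Then
$$V_t(R)\subseteq X\subseteq V_t(K^2AR).\tag{3}$$
Indeed, $x\in V_t(R)$ gives $\rho(u,x)\le KR$, hence $\rho(u,f_R(x))\le K^3R$ and $x\in X$. Conversely, $x\in X$ gives $\rho(u,f_R(x))\le AR$, and two applications of Lemma 4(b) give the second inclusion. Here and below we take $A\ge K^7$.

A descent to scale $\sigma$ is *good* if every $W_s$ meets $V_t(s/(2K))$. It is *clear* if the source and all the $W_s$ avoid $V_t(\sigma^{0.95})$. We draw all the sets $W_s$ even if the search ends early, so these events depend only on the target and on fresh random choices.

**Lemma 5.** *Consider a descent to scale $\sigma\in\{R,r\}$ with target $t$. If $\sigma=r$, assume that (M1) and (M2) for the new map hold throughout $V_t(R)$.*

*(a) A good descent finds $t$ or ends at a landmark $u$ with $\rho(t,u)\le\sigma$.*

*(b) The descent is good except with probability $e^{-\Omega(\gamma_\sigma)}$.*

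*(c) If $w(t)\le\sigma^{0.95}$, it is good and clear with probability at least $1/2$.*

*Proof.* Suppose $\rho(t,u)\le s$ before step $s$, as is true for $s=M$. A landmark $v\in W_s\cap V_t(s/(2K))$ has $\rho(u,v)\le Ks$, so $u\sim_sv$. If $s\le R$, it also lies in $X$ by (3). After the step, the current landmark is therefore at least as close as $v$. By Lemma 4(a) it lies in $V_t(s/2)$. This proves (a).

By regularity and Lemma 4(c), $V_t(s/(2K))$ contains $\Omega(s^{0.1})$ landmarks of $S_s$. Thus $W_s$ misses it with probability $e^{-\Omega(\gamma_s)}$. Summing over $s$ gives (b).

In (c), for $s\ge\sigma$, the set $V_t(s^{0.95})$ has weight at most $s^{0.95}$ and contains at most $2s^{0.05}$ landmarks of $S_s$. So $W_s$ meets it with probability at most $2s^{-0.04}$. The source lies in $V_t(M^{0.95})$ with probability at most $2M^{-0.05}$. These probabilities sum to $O(\sigma^{-0.04})=o(1)$. ∎

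**Lemma 6.** *For suitable $\theta$ and $A$, and each object $x$, properties (M1) and (M2) of the new map hold at $x$ except with negligible probability.*

*Proof.* The landmarks are independent samples from $\mu$. The distinct sets $V_x(a)$ with $a\ge s^{0.95}$ are nested. Their weights are at least $s^{0.95}/K$ and differ by at least one. Summing Chernoff bounds over them shows that regularity at scale $s$ fails with probability $e^{-\Omega(s^{0.05})}$. This is negligible for $s\ge\sqrt r$.

We may thus condition on landmarks for which (M1) holds throughout $V_x(K^3R)$. Scales above $M/K^7$ satisfy (M2) because $A\ge K^7$. Fix a new scale $s\le M/K^7$.

*A necessary condition for scoring.* After the first stage, $s<\sqrt R$. Regularity at the finest old scale gives $\Omega(R^{0.55})$ landmarks of $S_s$ in $V_t(R/K)$, for every $t$. Hence $W$ and $W'$ both meet this set except with probability $e^{-\Omega(\sqrt R)}$. Combine this with Lemma 5 and take a union bound over the searches. Outside a negligible event, the members of $W$ and of $W'$ nearest to $t$ always lie in $V_t(R)\subseteq X$. In the first stage this is automatic. Then $(u,v)$ can score only if
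$$u\text{ is nearest to }t\text{ in }W,\quad v\text{ is nearest to }t\text{ in }W',\quad u,v\in V_t(R).\tag{4}$$
In particular, scoring pairs have $\rho(u,v)\le KR$. So only pairs of different objects in $V_x(K^2R)$ affect (M2) at $x$. By regularity and Lemma 4(d), there are $r^{O(1)}$ such pairs of landmarks. Fix one.

*Pairs with $s\le\rho(u,v)\le K^8s$.* Let $t\in V_v(s/K^3)$. Then $v$ is strictly closer to $t$ than $u$ is, since otherwise Lemma 4(a),(b) would give $\rho(u,v)\le s/K$. Moreover, $w(t)\le\rho(t,u)\le K^9s$. Every object at least as close to $t$ as $u$ lies in $V_t(K^{10}s)$, which contains $O(s^{0.1})$ landmarks of $S_s$.

With probability $\Omega(s^{-0.2})$, the landmark $u$ is the only member of $W$ in this set, and $v$ is the only member of $W'$ in it. Independently, the initial descent, if there is one, is good and clear with probability at least $1/2$. Such a descent presents nothing in $V_t(K^{10}s)$, because $K^{10}s\le R^{0.95}$. These events force $(u,v)$ to score, however ties are resolved.

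By Lemma 4(c), the targets in question have total probability $\Omega(s/M)$. We fix $\theta>0$ so that this sufficient event has probability at least $2\theta s^{0.8}/M$.

*Pairs with $\rho(u,v)>As/K$.* Put $\phi(t)=\max\{\rho(t,u),\rho(t,v)\}$, which exceeds $As/K^2$. Every object of $V_t(\phi(t)/(2K))$ is strictly closer to $t$ than whichever of $u,v$ attains the maximum. By regularity, given $t$, event (4) has probability at most
$$s^{-0.2}\exp\!\big(-\phi(t)/(4K^2s)\big).$$
The set $\{t:\phi(t)\le a\}=V_u(a)\cap V_v(a)$ has weight at most $a$, by Lemma 4(d) and $u\neq v$. Summing over powers of two $a$, event (4) has probability at most
$$\frac{s^{-0.2}}M\sum_{a\ge As/K^2}a\,e^{-a/(8K^2s)}\le\frac{\theta s^{0.8}}{2M},$$
provided $A$ is large enough in terms of $K$ and $\theta$.

Both the sufficient event and event (4) depend only on the target and the fresh choices of one search. Their counts are therefore binomial. By Chernoff bounds, except with probability $e^{-\Omega(s^{0.3})}$ per pair,
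$$s\le\rho(u,v)\le K^8s\ \Longrightarrow\ u\to v\ \Longrightarrow\ \rho(u,v)\le As/K.$$

The second implication of (M2) now follows from Lemma 4(b). For the first, let $u$ be an occurrence of $x$, and let $v$ be a different object with $\rho(u,v)\le K^3s$. The set $V_u(K^4s)$ contains at most $2K^4s^{0.1}$ landmarks, while $V_u(K^7s)$ contains at least $K^6s^{0.1}/2$. As $K\ge4$, some landmark $z$ has $K^4s<\rho(u,z)\le K^7s$. Lemma 4(b) gives $K^3s<\rho(v,z)\le K^8s$. Hence $u\to z$ and $v\to z$. ∎

The next lemma determines the learning rate. At first, a search files a given object with probability $\Omega(\ln r/M)$. Filed objects stop competing, so our bound on this probability doubles each time the unfiled population halves.

**Lemma 7.** *For suitable $C_0$ and each object $x$, property (M3) of the new map holds at $x$ except with negligible probability.*

*Proof.* Let $I=\lfloor0.2\log r\rfloor$ and $\Lambda=\max\{K^2AR,K^{I+1}r\}=r^{O(1)}$. By Lemma 6, we may condition on a history before filing in which (M1) and (M2) hold throughout $V_x(K\Lambda)$. Lemma 5 then applies to every target in $V_x(\Lambda)$.

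If $y\in V_x(\Lambda)$ has $w(y)>r^{0.95}$, then $V_y(r^{0.95})=\{y\}$. By regularity $y$ occurs in $S_r$, and is filed under itself. So all unfiled objects of $V_x(\Lambda)$ have weight at most $r^{0.95}$. We may assume that $x$ is one of them.

*If $x$ is filed, it is filed correctly.* Outside a negligible event, all descents are good down to scale $R$. By (3), $x$ can then be filed only in searches with target in $V_x(K^2AR)$. The expected number of such searches is $O(R)$. So outside another negligible event, all their descents are good down to scale $r$. If $x$ is accepted after such a descent reaches $u$, then $\rho(t,u)\le r$ and $\rho(t,x)\le Kr$. Hence $\rho(x,u)\le K^2r$.

*The probability of being filed.* Let $U$ be the set of unfiled objects at the start of a search. Say that $y\in U$ *leads* if

- $\rho(t,y)\le r^{0.9}$,
- the descent to scale $r$ is good and clear, and
- $y$ comes first in the random order among $U\cap B_t(d(t,y))$.

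Consider $y\in V_x(K^Ir)$. If $y$ leads, it lies in $X$, and everything presented before it is strictly farther from $t$. For objects of the descent this follows from $B_t(d(t,y))\subseteq V_t(Kr^{0.9})\subseteq V_t(r^{0.95})$. Thus $y$ is accepted and filed.

Let $\Sigma$ be the set of scales in $[r^{0.5},r^{0.9}]$. Call an object $y$ *$i$-sparse* if $|U\cap V_y(s)|\le2^{-i}s$ for all $s\in\Sigma$. Every object is $0$-sparse, and sparsity persists as $U$ shrinks.

Let $y\in U\cap V_x(K^Ir)$ be $i$-sparse, let $s\in\Sigma$, and let $t\in V_y(s/K^2)$. Then $w(t)\le r^{0.95}$ and
$$B_t(d(t,y))\subseteq V_t(s/K)\subseteq V_y(s).$$
Given $t$, the object $y$ therefore leads with probability at least $2^{i-1}/s$. For each $t$, the largest of the applicable bounds is at least half their sum. Hence
$$\Pr(y\text{ leads}\mid\text{past})\ge\sum_{s\in\Sigma}\mu(V_y(s/K^2))\frac{2^{i-2}}s\ge\frac{2^i|\Sigma|}{4K^3M}\ge\frac{\eta\,2^i\ln r}M\tag{5}$$
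for a constant $\eta>0$.

*Repeated halving.* Divide the filing searches into rounds. For $0\le i<I$, round $i$ has $\lceil8\cdot2^{-i}M/(\eta\ln r)\rceil$ searches. Round $I$ has $\lceil M/\ln r\rceil$. The total is $O(M/\ln r)$, which fixes $C_0$.

Put $Y_i=V_x(K^{I-i}r)$. We claim that, outside a negligible event, every object of $Y_i$ is $i$-sparse when round $i$ begins. Assume this for some $i<I$. Fix $x'\in Y_{i+1}$ and $s\in\Sigma$, and let $V=V_{x'}(s)\subseteq Y_i$. Let $Z$ count the leaders in $V$ during one search. While $|U\cap V|>2^{-i-1}s$, inequality (5) gives
$$\bar Z:=\mathbb E[Z\mid\text{past}]\ge\frac{\eta s\ln r}{2M}.$$

Condition further on the target and the descent. Two objects at the same distance from $t$ cannot both lead. Two objects at different distances lead independently, because the event that the farther one leads says nothing about the relative order inside the smaller ball. Also, the $j$-th closest eligible object leads with probability at most $1/j$, and at most $r$ objects are eligible. Consequently $\mathbb E[Z^2\mid\text{past}]\le\beta\bar Z$, where $\beta=2+\ln r$, and so
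$$\mathbb E[e^{-Z/\beta}\mid\text{past}]\le1-\frac{\bar Z}{\beta}+\frac{\bar Z}{2\beta}\le e^{-\bar Z/(2\beta)}.$$
Thus $\exp\big(\sum(\bar Z/2-Z)/\beta\big)$, with the sum over the searches of the round so far, is a supermartingale.

Each leader leaves $U$, so $\sum Z\le2^{-i}s$. If $|U\cap V|>2^{-i-1}s$ at the end of the round, then $\sum\bar Z\ge4\cdot2^{-i}s$. By Markov's inequality, this has probability at most
$$e^{-2^{-i}s/\beta}\le e^{-r^{0.3}/\beta}.$$
A union bound over $x'$, $s$ and $i$ proves the claim.

In particular, $x$ is $I$-sparse throughout round $I$. By (5), it remains unfiled with probability at most $e^{-\eta2^I}$, which is negligible. ∎

We can now complete the proof. In every stage but the last, $\gamma_r=\ln^2M$. By Lemmas 6 and 7 and a union bound over objects and stages, all maps except the last are correct with probability $1-e^{-\Omega(\ln^2M)}$. Since a search costs at most $n\le M$, the complementary event adds $O(1)$ to $\bar C(\tau)$.

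*Cost during a stage.* By (M1), (M2) and Lemma 4(d), step $s$ of the descent to scale $R$ presents $O(\gamma_s)$ objects in expectation. If this descent is good, then $t\in X$ and at most $|X|=O(R)$ further objects are presented. Therefore
$$\bar C(\tau)=O(\ln^3M+R)\le r^{401}.$$
Sampling, linking and filing take $O(Mr^{-0.45})$, $O(Mr^{-0.25})$ and $O(M/\ln r)$ searches, respectively. By (1), these bounds grow geometrically from stage to stage, so the stage ends by timeslot $O(M/\ln r)$. Thus $\ln r=O(M/\tau)$ throughout it, and $\bar C(\tau)\le e^{CM/\tau}$. The last stage ends by timeslot $O(M/\ln\ln M)$.

*Cost in the steady state.* Let $Q\ge2K^2A$ be a power of two. Fix $t$, and suppose the last map is correct throughout $V_t(K^2AR)$. Assume $\rho(t,u)\le s$ before step $s$.

Distinct members $v,v'$ of $\Gamma_s(u)$ satisfy $\rho(v,v')>s/Q$. So the sets $V_v(s/(KQ))$ are disjoint. Each has weight at least $s/(K^2Q)$ and lies in $V_u(KAs)$. By Lemma 4(d), $|\Gamma_s(u)|\le K^3AQ=O(1)$.

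By regularity, some $v\in S_s$ has $\rho(t,v)\le s/(2K^2)$, and $u\sim_sv$. Some $v'\in\Gamma_s(u)$ has $\rho(v',v)\le As/Q$, and hence $\rho(t,v')\le s/(2K)$. As in Lemma 5(a), the next landmark lies in $V_t(s/2)$.

If $w(t)>r$, the search ends once the scale drops below $w(t)$, since then $V_t(s)=\{t\}$. It costs $O(1+\log(M/w(t)))$. If $w(t)\le r$, the argument for (3) gives $t\in X'$ and $|X'|=O(r)$. The cost is then $O(\log M)$, which is again $O(\log(M/w(t)))$ because $r<2\ln M$. As $M/w(t)=1/\mu(t)$, averaging over $t$ gives $O(1+H)$.

Our assumption on the last map fails with probability $e^{-\Omega(\ln^{0.01}M)}$. The steps down to scale $R$ use only the previous map, so in that event the cost is still $O(\log M+|X|)=O(\ln^{400}M)$. This adds $O(1)$, and Theorem 1 follows. ∎

### B. Proof of Theorem 2

Take the leaves of a complete $D$-ary tree of height $L$. Two distinct leaves are at distance $2^h$, where $h$ is the height of their lowest common ancestor. Put $\epsilon=2^{-g}$ and give each leaf probability $\epsilon D^{-L}$. Add objects $v_1,\ldots,v_g$, where $v_i$ has probability $2^{i-1}\epsilon$ and lies at distance $2^{L+i}$ from all leaves and all earlier $v_j$.

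This is an ultrametric. Doubling a radius multiplies the mass of a ball by $1$, $2$ or $D$, so $c(\mu)=D$. The stated entropies follow by direct calculation. The names of the tree objects are assigned to the leaves by a uniformly random bijection $\pi$.

The difficulty is that rejections also carry information, and a learner can obtain any number of them. The following lemma lets us charge them to acceptances.

**Lemma 8.** *Let $m\ge80$. Consider a bipartite graph with $m'\in[0.45m,m]$ vertices on each side, in which every vertex has at most $m/10$ non-neighbors on the other side. Each edge belongs to a uniformly random perfect matching with probability between $1/(2m)$ and $6/m$.*

*Proof.* Perfect matchings exist by Hall's theorem. Fix a vertex $x$ and two of its neighbors $p,p'$. Given a perfect matching $\pi$ with $\pi(x)=p$, let $y=\pi^{-1}(p')$. There are at least $m'-2-m/5\ge m'/2$ vertices $z\notin\{x,y\}$ such that $z$ is adjacent to $p$ and $y$ is adjacent to $\pi(z)$. For each, reassign
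$$x\mapsto p',\qquad y\mapsto\pi(z),\qquad z\mapsto p.$$
The new matching and the identity of $y$ determine $(\pi,z)$. So each new matching arises at most $m'$ times, and $\Pr(\pi(x)=p)\le2\Pr(\pi(x)=p')$. The lemma follows because the degree of $x$ lies between $0.35m$ and $m$. ∎

Fix $0\le k\le L$ and put $m=D^k$. A *block* is the set of leaves of a subtree of height $k$. Let $a$ be the expected number of distinct objects that, at some moment before timeslot $\tau$, are current while lying in the target's block.

**Lemma 9.** *If $a\le D^L/164$, then $\bar C(\tau)\ge\epsilon m/80$.*

*Proof.* We may assume $m\ge80$, since every search costs at least one. Condition on the learner's coins, the positions of all targets, and the block of every object. We simulate the first $\tau-1$ searches while uncovering $\pi$ by two operations. A *test* asks whether $\pi(y)=p$ for a given object $y$ and leaf $p$. An *exposure* reveals the partner of a given object or leaf.

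A comparison is already determined unless both objects lie in the target's block. We expose every object that becomes current in that block. Now suppose that such an object is current and an unexposed object $y$ of the block is proposed. We test $y$ against the unexposed leaves strictly closer to the target, never repeating a test, until $y$ is exposed or these leaves are exhausted. This determines the answer. A successful test exposes $y$ and makes it current.

After each operation we apply two further rules.

1. An object or leaf involved in at least $m/10$ failed tests is exposed.
2. If more than half of a block is exposed, the rest of it is exposed.

At all times, the conditional law of $\pi$ on the unexposed part of a block is uniform over the perfect matchings that avoid the failed tests. By the two rules, Lemma 8 applies to every test, so each succeeds with probability at least $1/(2m)$. The expected number of successes is at most $a$. Hence the expected number of tests is at most $2ma$.

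Each test involves one object and one leaf, so Rule 1 causes at most $40a$ exposures in expectation. Rule 2 at most doubles the total. The expected number of exposed leaves is thus at most $82a\le D^L/2$.

The $\tau$-th target is independent of this process. With probability at least $\epsilon/2$, it is an unexposed leaf. In that search, we suspend the two rules and simply expose each object presented. During the first $\lfloor m/20\rfloor$ presentations, at least $0.45m$ objects of the target's block remain unexposed. By Lemma 8, each of these presentations is the target with conditional probability at most $6/m$. So the cost exceeds $m/20$ with probability at least $0.7$, and
$$\bar C(\tau)\ge\frac\epsilon2\cdot0.7\cdot\frac m{20}\ge\frac{\epsilon m}{80}.\qquad∎$$

When ties favor the current object, each acceptance strictly reduces the distance to the target. A block contains only $k+1$ different distances from the target, so $a\le\epsilon\tau(k+1)$. Lemma 9 therefore applies whenever $200(k+1)\tau\le M$. Take
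$$k=\min\{L,\lfloor M/(200\tau)\rfloor-1\}.$$
If this is negative, the claimed bound is below one. Theorem 2 follows. ∎

### C. Proof of Corollary 3

For (a), apply Theorem 1 with $M=n$, and Theorem 2 with $D=2$ and $g=0$. Every learner also pays $\Omega(\log n)$ per search: given its past and its coins, fewer than $2^j$ targets can be found within $j$ presentations. This gives the two curves.

For the total, the upper curve is at most $n$ for the first $O(n/\log n)$ timeslots. It is then $O(\sqrt n)$ until timeslot $n$, and $O(\log n)$ afterwards. Conversely, Theorem 2 gives cost at least $n/80$ at every $\tau\le n/(200(\log n+2))$, for one and the same random instance.

The upper bound in (b) is Theorem 1. For the lower bound, take $D=2$ and $0\le g\le\log L$. Then $H_{\max}=\Theta(L)$ and $H=\Theta(2^{-g}L)$. For large $L$, the bound of Theorem 2 exceeds $H_{\max}^p$ unless $M/\tau=O(\log L)$. ∎

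## VIII. Extensions

### Learning Without Ties

The tie rule of Theorem 2 is allowed by the basic oracle of [1]. The learning algorithm of [1] assumes a stronger oracle, which resolves ties at random. We now give a lower bound in which ties never occur, so that it applies to every tie convention.

**Theorem 10.** *There is an absolute constant $C_1$ with the following property. Take the objects and demand of Theorem 2 with $D=2$, and let $1\le k\le L$. There is a random metric with $c(\mu)\le4$, in which almost surely no two objects are equidistant from a third, such that every learner has*
$$\bar C(\tau)\ge2^{k-g}/80\qquad\text{for all }\tau\le M/(C_1k^2).$$

Under uniform demand, this gives a worst-case cost of $\Omega(\min\{n,e^{\Omega(\sqrt{n/\tau})}\})$ at timeslot $\tau$, and a total cost of $\Omega(n^2/\log^2n)$.

*Proof.* Use blocks of height $k$. Attach distinct numbers $\alpha_x\in[0,1/2)$ to the names. Attach independent exponential variables $\zeta_{pq}$ of mean one to the unordered pairs of leaves within a block. Increase the distance between such leaves by $1-e^{-\zeta_{pq}}$, and every other nonzero distance $d(x,y)$ by $\alpha_x+\alpha_y$.

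The original nonzero distances are at least $2$ and the increases are below $1$. So the result is a metric, almost surely without ties. Its ball of radius $\delta$ lies between the original balls of radii $\delta/2$ and $\delta$, which gives $c(\mu)\le4$.

Given $\zeta$, comparisons inside the target's block depend only on leaves, and all others depend only on names and blocks. The proof of Lemma 9 therefore applies after conditioning on $\zeta$ and averaging. It remains to show that $a=O(\epsilon\tau k^2)$ for $\tau\le M$.

For this, condition on $\pi$ and uncover $\zeta$ gradually. Reveal $\zeta_{pq}$ whenever $q$ becomes current in a search for another leaf $p$ of its block. For each unrevealed pair keep a lower bound $\ell_{pq}$, initially zero, such that the variables $\zeta_{pq}-\ell_{pq}$ are conditionally independent exponentials.

A *trial* is a proposal of $q$, in a search for a leaf $p$ of its block, such that

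- $q$ has the same original distance from $p$ as the current object,
- $\zeta_{pq}$ is unrevealed, and
- $\ell_{pq}<z$, where $z$ is the revealed value of the current object.

The trial is a *hit* if $\zeta_{pq}<z$. In either case we update $\ell_{pq}$ to $\min\{\zeta_{pq},z\}$. The expected increase of $\ell_{pq}$ equals the probability of a hit, since both are $1-e^{-(z-\ell_{pq})}$.

In one search, at most $k+1$ objects of the block become current as the source or by reducing the original distance. Any other object newly counted in $a$ is a hit. Indeed, if $\zeta_{pq}$ had been revealed earlier, $q$ would already have been current in a search for $p$ or for $q$. So it suffices to count hits.

Call a trial *fresh* if $\ell_{pq}\le z/4$. The exponential density is decreasing, so a fresh hit reduces $z$ by at least half with probability at least
$$\frac{z/2-\ell_{pq}}{z-\ell_{pq}}\ge\frac13.$$
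At each of the $k$ original distances, a search for $p$ contains at most $\log(\max_q\zeta_{pq}/\min_q\zeta_{pq})$ such halvings. This has expectation $O(k)$, as there are fewer than $2^k$ variables. The expected number of fresh hits is therefore $O(\epsilon\tau k^2)$.

A trial that is not fresh multiplies $\ell_{pq}$ by less than $4$, and a pair has at most one trial per search. Hence the final value of $\ell_{pq}$ is at most the sum, over its fresh trials, of the increase times $4^J$. Here $J$ counts the later searches before timeslot $\tau$ whose target is $p$ or $q$. It is independent of the past, and
$$\mathbb E\,4^J\le(1+6/M)^\tau\le e^6.$$
The expected number of hits equals $\mathbb E\sum\ell_{pq}$, so it is at most $e^6$ times the expected number of fresh hits. Thus $a=O(\epsilon\tau k^2)$, and Lemma 9 completes the proof. ∎

## IX. Conclusions

For bounded doubling constant, we have determined the worst-case rate at which greedy content search can learn from its users. The excess cost is exponential in $2^{H_{\max}}/\tau$, and cost $O(1+H)$ is reached after $\Theta(2^{H_{\max}}/\log H_{\max})$ searches.

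Three questions remain open. In metrics without ties, the exponent lies between the order of $2^{H_{\max}}/\tau$ and its square root, and we do not know where. Our learner is given bounds on $c(\mu)$ and $H_{\max}$, and it would be useful to dispense with them. Finally, we have not determined how the constant in the exponent depends on $c(\mu)$.
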